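\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\newcommand{\one}{\mathbf{1}}

\title{A Short Analysis of a Distributed Steady-State Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Yan, Yang, Mo and You on distributing a stable steady-state Kalman filter over a connected undirected sensor network. The theorem states that the local estimates average to the Kalman estimate and that, if the Mahler measure of the system matrix lies below a threshold set by the graph Laplacian, their error covariance is bounded and has a computable limit. We eliminate all internal variables of the estimator, which leaves one linear equation between the local estimates and the measurements. The three claims are read off from its solution, with a closed formula for the limit. The same equation shows that identical estimates can be produced with messages whose size is the rank of the Kalman gain. The auxiliary error dynamics, the augmented system and the model reduction of the original analysis are not needed.
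\end{abstract}

\section{Introduction}
When a linear Gaussian system is observed by a network of sensors, the Kalman filter is the benchmark for every estimator, but it needs all measurements in one place. A common remedy is to replace the fusion center by a consensus algorithm. Spanos \textit{et al.} \cite{spanos} analyze such a scheme in the frequency domain. Bai \textit{et al.} \cite{bai2010,bai2011} build a model of the input signals into the consensus filter and apply it to Kalman filtering; see also \cite{elwin}. The problem is delicate when the system is unstable and neighbors communicate only once per sample, because the signals to be averaged may then grow exponentially.

Yan, Yang, Mo and You \cite{yan} treat this case by combining a local decomposition of the Kalman filter, which goes back to \cite{mo}, with the synchronization gain of You and Xie \cite{you}. Their main result \cite[Theorems 2 and 3, Corollary 1]{yan} says that the local estimates average to the Kalman estimate and that, under a Mahler measure condition, the error covariance is bounded and its limit can be computed.

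The proof in \cite{yan} follows the internal variables of the estimator. It splits the system into stable and unstable parts, proves an observability lemma, and constructs for each sensor a matrix that links the system state to the local filter. The resulting auxiliary errors are used to bound a local residual. These errors, the stable part of the system and the disagreement between sensors are then assembled into one augmented system. A separate model reduction theorem lowers the message size. Later work of Yan, Mo and Ishii extends the framework to event-triggered communication. The paper \cite{ymi} reduces the message size to the rank of the Kalman gain, and keeps the auxiliary lemmas and the residual bound. The paper \cite{ymi2} has a lighter construction, at the price of additional assumptions on the eigenvalues of the Kalman filter. Every proof that we know of passes through the residual bound.

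In this paper the internal variables are eliminated before anything is estimated. The argument has two steps:

1) (Elimination) Each block of the synchronization state is driven through the same input vector. Consequently the whole network acts on the local parts of the Kalman estimate as the filter $(I+gL)^{-1}$, where $L$ is the Laplacian and $g$ is a scalar transfer function.

2) (Cancellation) This filter preserves averages. On the other eigenvectors of $L$ it is a quotient of two determinants. The denominator is stable by the choice of gain, and the numerator cancels the unstable poles of the system.

The mechanism in the second step is the internal model principle, used for average consensus in \cite{bai2010,bai2011,elwin}. Our observation is that the estimator of \cite{yan} is exactly a filter of this kind. For a stable steady-state Kalman filter and a connected undirected graph, we obtain the following:

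1) The main result of \cite{yan} is proved under its original Mahler measure condition, for all of its admissible design parameters, with a closed formula for the limiting covariance. (Theorem~\ref{thm:main})

2) The same estimates, sample path by sample path, are generated with messages whose size is the rank of the Kalman gain. Small messages therefore need no separate analysis. (Corollary~\ref{cor:rank})

3) The reduced-order estimator and the general linear protocols of \cite{yan} are covered as well. Here the protocol must preserve the average and synchronize exponentially in mean square, uniformly in the starting time. The link gains need not be independent of the noise. (Theorem~\ref{thm:general})

The estimator and the construction of its parameters are due to \cite{yan}. As in that paper, we diagonalize the Laplacian and use the orthogonality property of the Kalman filter. The gain design (Lemma~\ref{lem:gain}) is also known \cite{you,yan}. We prove it in full, including the solvability of the Riccati inequality, which \cite{yan} uses without proof. No result of \cite{yan} is assumed.

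\textit{Notations}: We write $\col(\cdot)$ for vertical stacking, $\diag(\cdot)$ for a block diagonal matrix, $\otimes$ for the Kronecker product, $\one_m$ for the all-ones vector and $\delta_{ij}$ for the Kronecker delta. An eigenvalue is \emph{unstable} if its modulus is at least $1$, and a matrix is \emph{Schur} if it has no such eigenvalue. The Mahler measure $\mathcal M(X)$ is the product of $\max\{1,|\lambda|\}$ over the eigenvalues $\lambda$ of $X$, with multiplicity. Finally, $\chi_X(d)\triangleq\det(I-dX)$.

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:decomp} constructs the local filters. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:ext} treats other protocols, Section~\ref{sec:example} checks the covariance formula on an example, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}
The system and its $m\ge2$ scalar sensors are described by
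\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k),
\end{equation}
where $x(k)\in\mathbb R^n$ and sensor $i$ reads the entry $y_i(k)$ of $y(k)\in\mathbb R^m$. The vectors $x(0)$, $w(k)$, $v(k)$ are mutually independent, Gaussian and of zero mean, with covariances $\Sigma,Q,R\ge0$.

The sensors communicate over a connected undirected graph with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian is
\begin{equation}\label{eq:L}
L=\sum_{l=1}^m\mu_l\phi_l\phi_l^T,\qquad 0=\mu_1<\mu_2\le\dots\le\mu_m,
\end{equation}
where the $\phi_l$ are orthonormal and $\phi_1=\one_m/\sqrt m$.

\subsection{Preliminaries: the steady-state Kalman filter}
Let $P$ be the steady-state filtering error covariance and $K=[K_1,\dots,K_m]$ the Kalman gain, so that
\[
P^-=APA^T+Q,\qquad K=P^-C^T(CP^-C^T+R)^{-1},\qquad P=(I-KC)P^-.
\]
The Kalman estimate is
\begin{equation}\label{eq:kf}
\hat x(k+1)=A_K\hat x(k)+Ky(k+1),\qquad \hat x(0)=0,\qquad A_K\triangleq A-KCA.
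\end{equation}
Throughout, as in \cite{yan}, this filter is taken to exist with $A_K$ Schur. This holds, for instance, if $(A,C)$ is observable and $Q,R>0$. No observability is asked of an individual sensor.

We use one classical fact about the error $\hat e(k)\triangleq\hat x(k)-x(k)$, the \emph{orthogonality property} \cite{anderson}: if $\Sigma=P$, then $\hat e(k)$ has covariance $P$ and is uncorrelated with $y(1),\dots,y(k)$.

\subsection{Preliminaries: signals as power series}
A signal $s(k)$ is represented by the formal series $\bm s\triangleq\sum_{k\ge1}s(k)d^k$, where $d$ is the unit delay. Each coefficient of a product of series is a finite sum, so identities between series hold on every sample path, however fast the signals grow. A square matrix series with constant term $I$ is invertible. For column vectors $b$ and $c$, the determinant formula for a rank-one update reads
\begin{equation}\label{eq:det}
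1-d\,c^T(I-dX)^{-1}b=\chi_{X+bc^T}/\chi_X .
\end{equation}

Put $\nu(1)\triangleq\col(x(1),v(1))$, and $\nu(k)\triangleq\col(w(k-1),v(k))$ for $k\ge2$. These vectors are independent, with covariance $\Omega\triangleq\diag(Q,R)$ for $k\ge2$. Equations \eqref{eq:plant} and \eqref{eq:kf} give
\begin{align}
\bm y&=Y\bm\nu,\qquad Y\triangleq\begin{bmatrix}C(I-dA)^{-1}&I_m\end{bmatrix},\label{eq:Y}\\
\hat{\bm e}&=(I-dA_K)^{-1}\begin{bmatrix}KC-I&K\end{bmatrix}\bm\nu.\label{eq:ehat}
\end{align}

A real rational matrix $G(d)=\sum_{t\ge0}G_td^t$ is called \emph{stable} if it has no pole in $|d|\le1$. Its coefficients then decay exponentially. If $\bm s=G\bm\nu$ with $G$ stable, then $s(k)=\sum_{t<k}G_t\nu(k-t)$, so independence and Parseval's identity yield
\begin{equation}\label{eq:cov}
\lim_{k\to\infty}\cov(s(k))=\sum_{t\ge0}G_t\Omega G_t^T=\frac1{2\pi}\int_0^{2\pi}G(e^{\mathrm i\theta})\,\Omega\,G(e^{\mathrm i\theta})^*\,\mathrm d\theta .
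\end{equation}
In particular, the covariance is bounded and its limit does not depend on $\Sigma$.

\section{Decomposition of Kalman Filter}\label{sec:decomp}
This section recalls the local filters of \cite{yan} and shows why their parameters exist.

Let $\Lambda\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ form any controllable pair such that $\Lambda$ has the characteristic polynomial of $A_K$. The companion form is one choice; \cite{yan} takes a non-derogatory Jordan matrix and $b=\one_n$. Define $F_i$ on the basis $b,\Lambda b,\dots,\Lambda^{n-1}b$ by $F_i\Lambda^kb=A_K^kK_i$. By the Cayley--Hamilton theorem this relation also holds for $k=n$, whence
\begin{equation}\label{eq:F}
F_i\Lambda=A_KF_i,\qquad F_ib=K_i .
\end{equation}
By pole placement, choose any $\beta\in\mathbb R^n$ for which
\[
S\triangleq\Lambda+b\beta^T
\]
has the same unstable eigenvalues as $A$, with multiplicity. Then $(S,b)$ is controllable and $\mathcal M(S)=\mathcal M(A)$. Starting from $\xi_i(0)=0$, sensor $i$ runs the local filter\footnote{Our $z_i(k+1)$ is denoted by $z_i(k)$ in \cite{yan}.}
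\begin{equation}\label{eq:local}
z_i(k+1)=y_i(k+1)-\beta^T\xi_i(k),\qquad \xi_i(k+1)=S\xi_i(k)+bz_i(k+1).
\end{equation}

\begin{lemma}\label{lem:local}
The following statements hold:
\begin{enumerate}
\item $F_i\bm\xi_i=(I-dA_K)^{-1}K_i\bm y_i$ for each $i$;
\item $\chi_SY$ is stable.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Eliminating $z_i$ from \eqref{eq:local} gives $(I-d\Lambda)\bm\xi_i=b\bm y_i$. Multiply by $F_i$ and use \eqref{eq:F}.

2) We have $\chi_S(I-dA)^{-1}=(\chi_S/\chi_A)\adj(I-dA)$. The zeros of $\chi_A$ in $|d|\le1$ are the reciprocals of the unstable eigenvalues of $A$, and $\chi_S$ vanishes there to the same order.
\end{proof}

\section{Local Implementation of Kalman Filter}\label{sec:main}

\subsection{Description of the distributed estimator}
Fix a gain $\Gamma\in\mathbb R^{1\times n}$. Sensor $i$ stores vectors $\eta_{i,1},\dots,\eta_{i,m}\in\mathbb R^n$, initially zero, and sends the $m$ numbers $\Gamma\eta_{i,j}(k)$ to its neighbors. Besides \eqref{eq:local}, it computes
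\begin{align}
\eta_{i,j}(k+1)&=S\eta_{i,j}(k)+b\Big(\delta_{ij}z_i(k+1)-\sum_{l=1}^mL_{il}\Gamma\eta_{l,j}(k)\Big),\label{eq:eta}\\
\breve x_i(k)&=m\sum_{j=1}^mF_j\eta_{i,j}(k).\label{eq:out}
\end{align}
This is \cite[Algorithm 1]{yan}, written block by block. We set $\breve x\triangleq\col(\breve x_1,\dots,\breve x_m)$ and $\breve e\triangleq\breve x-\one_m\otimes x$.

\subsection{Performance analysis}
The first lemma removes $z$, $\xi$, $\eta$ and the $F_i$ from the problem.

\begin{lemma}\label{lem:key}
Let $\Gamma$ be arbitrary and $g\triangleq d\,\Gamma(I-dS)^{-1}b$. The local estimates are the unique solution of
\begin{equation}\label{eq:key}
\breve{\bm x}_i+g\sum_{l=1}^mL_{il}\breve{\bm x}_l=m(I-dA_K)^{-1}K_i\bm y_i,\qquad i=1,\dots,m.
\end{equation}
\end{lemma}
\begin{proof}
Put $h\triangleq(I-dS)^{-1}b$. By \eqref{eq:local} and \eqref{eq:eta},
\[
\bm\xi_i=h\bm z_i,\qquad \bm\eta_{i,j}=h\Big(\delta_{ij}\bm z_i-d\sum_lL_{il}\Gamma\bm\eta_{l,j}\Big).
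\]
Thus every $\bm\eta_{l,j}$ is $h$ times a scalar series, and so $d\,h\Gamma\bm\eta_{l,j}=g\bm\eta_{l,j}$. It follows that
\[
\bm\eta_{i,j}+g\sum_lL_{il}\bm\eta_{l,j}=\delta_{ij}\bm\xi_i .
\]
Multiply by $mF_j$, sum over $j$, and apply the first part of Lemma~\ref{lem:local} to obtain \eqref{eq:key}. The solution is unique because $I+gL$ has constant term $I$.
\end{proof}

The second lemma is the gain design of \cite{you,yan}. Write $S_l\triangleq S-\mu_lb\Gamma$.

\begin{lemma}\label{lem:gain}
Suppose that
\begin{equation}\label{eq:mahler}
\mathcal M(A)<\frac{\mu_m+\mu_2}{\mu_m-\mu_2},
\end{equation}
the right side being $\infty$ if $\mu_2=\mu_m$. Take any $\zeta$ with $\frac{\mu_m-\mu_2}{\mu_m+\mu_2}\le\zeta<1/\mathcal M(A)$. Then
\begin{equation}\label{eq:ric}
S^T\mathcal PS-(1-\zeta^2)\frac{S^T\mathcal Pbb^T\mathcal PS}{b^T\mathcal Pb}<\mathcal P
\end{equation}
has a solution $\mathcal P>0$. For every such solution, the gain
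\begin{equation}\label{eq:Gamma}
\Gamma=\frac2{\mu_2+\mu_m}\,\frac{b^T\mathcal PS}{b^T\mathcal Pb}
\end{equation}
makes $S_2,\dots,S_m$ Schur.
\end{lemma}
\begin{proof}
A solution is constructed in the Appendix. For $l\ge2$, let $\zeta_l\triangleq1-2\mu_l/(\mu_2+\mu_m)$, so that $|\zeta_l|\le\zeta$. Expanding $S_l^T\mathcal PS_l$ gives the left side of \eqref{eq:ric} with $\zeta_l$ in place of $\zeta$. Hence $S_l^T\mathcal PS_l<\mathcal P$, and $S_l$ is Schur.
\end{proof}

We can now prove the main theorem. Let $\tilde K\triangleq\diag(K_1,\dots,K_m)\in\mathbb R^{mn\times m}$ and
\begin{equation}\label{eq:G}
G\triangleq m\sum_{l=2}^m\frac1{\chi_{S_l}}\big[\phi_l\phi_l^T\otimes(I-dA_K)^{-1}\big]\tilde K\,(\chi_SY).
\end{equation}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:problem}, consider the estimator \eqref{eq:local}--\eqref{eq:out}.
\begin{enumerate}
\item For every $\Gamma$ and every $k\ge0$, $\frac1m\sum_{i=1}^m\breve x_i(k)=\hat x(k)$.
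\end{enumerate}
If \eqref{eq:mahler} holds and $\Gamma$ is chosen as in Lemma~\ref{lem:gain}, then moreover:
\begin{enumerate}
\setcounter{enumi}{1}
\item $\cov(\breve e(k))$ is bounded uniformly in $k$.
\item $\cov(\breve e(k))$ converges to $\breve W=\bar W+(\one_m\one_m^T)\otimes P$, where
\begin{equation}\label{eq:W}
\bar W\triangleq\lim_{k\to\infty}\cov\big(\breve x(k)-\one_m\otimes\hat x(k)\big)=\frac1{2\pi}\int_0^{2\pi}G(e^{\mathrm i\theta})\,\Omega\,G(e^{\mathrm i\theta})^*\,\mathrm d\theta .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:det}, $1+\mu_lg=\chi_{S_l}/\chi_S$. In view of \eqref{eq:L}, the solution of \eqref{eq:key} is therefore
\[
\breve{\bm x}=m\sum_{l=1}^m\frac{\chi_S}{\chi_{S_l}}\big[\phi_l\phi_l^T\otimes(I-dA_K)^{-1}\big]\tilde K\bm y .
\]
Since $S_1=S$ and $m\phi_1\phi_1^T=\one_m\one_m^T$, the term $l=1$ equals $\one_m\otimes(I-dA_K)^{-1}K\bm y=\one_m\otimes\hat{\bm x}$. Substituting \eqref{eq:Y} in the other terms gives
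\begin{equation}\label{eq:split}
\breve{\bm x}=\one_m\otimes\hat{\bm x}+G\bm\nu .
\end{equation}

1) The $m$ block rows of $G$ sum to zero, because $\one_m^T\phi_l=0$ for $l\ge2$.

2) Every factor in \eqref{eq:G} is stable: $1/\chi_{S_l}$ by Lemma~\ref{lem:gain}, $(I-dA_K)^{-1}$ because $A_K$ is Schur, and $\chi_SY$ by Lemma~\ref{lem:local}. By \eqref{eq:ehat}, $\breve{\bm e}=\one_m\otimes\hat{\bm e}+G\bm\nu$ is then a stable matrix times $\bm\nu$, and \eqref{eq:cov} applies.

3) Formula \eqref{eq:W} is \eqref{eq:cov} applied to $G\bm\nu$. Neither limit depends on $\Sigma$, so we may take $\Sigma=P$. The vector $\breve x(k)-\one_m\otimes\hat x(k)$ is a linear function of $y(1),\dots,y(k)$. By the orthogonality property it is uncorrelated with $\one_m\otimes\hat e(k)$, whose covariance is $(\one_m\one_m^T)\otimes P$. The two covariances therefore add.
\end{proof}

\begin{remark}
As in \cite{yan}, the limit can also be found from a Lyapunov equation. In a minimal realization $G=G_0+d\,C_G(I-dA_G)^{-1}B_G$, the matrix $A_G$ is Schur. The series in \eqref{eq:cov} then gives $\bar W=G_0\Omega G_0^T+C_GXC_G^T$, where $X=A_GXA_G^T+B_G\Omega B_G^T$.
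\end{remark}

\subsection{An equivalent estimator with smaller messages}
Any recursion that satisfies \eqref{eq:key} produces the same estimates. Let $r\triangleq\rank K\le\min\{m,n\}$ and factor $K=U[V_1,\dots,V_m]$ with $U\in\mathbb R^{n\times r}$ and $V_i\in\mathbb R^r$. Sensor $i$ now stores $\Theta_i\in\mathbb R^{n\times r}$ and $\breve x_i\in\mathbb R^n$, both initially zero. It sends the $r$ entries of $\Gamma\Theta_i(k)$ and computes
\begin{equation}\label{eq:small}
\begin{aligned}
f_i(k+1)&=mV_iy_i(k+1)-\sum_{l=1}^mL_{il}\big(\Gamma\Theta_l(k)\big)^T,\\
\Theta_i(k+1)&=S\Theta_i(k)+bf_i(k+1)^T,\\
\breve x_i(k+1)&=A_K\breve x_i(k)+Uf_i(k+1).
\end{aligned}
\end{equation}

\begin{corollary}\label{cor:rank}
For every $\Gamma$ and every measurement sequence, \eqref{eq:small} and \eqref{eq:local}--\eqref{eq:out} produce the same estimates. Hence Theorem~\ref{thm:main} holds for \eqref{eq:small}, whose messages have size $r\le\min\{m,n\}$.
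\end{corollary}
\begin{proof}
The second line of \eqref{eq:small} gives $d\,\Gamma\bm\Theta_l=g\bm f_l^T$, so the first reads $\bm f_i+g\sum_lL_{il}\bm f_l=mV_i\bm y_i$. Multiplying by $(I-dA_K)^{-1}U$ and using the third line gives \eqref{eq:key}.
\end{proof}

\begin{remark}
The message size $\rank K$, reached through this factorization of $K$, is due to \cite{ymi}. The point of Corollary~\ref{cor:rank} is that it can be attained without changing the estimates.
\end{remark}

\section{Extensions to Other Protocols}\label{sec:ext}
The proof of the main theorem is complete. This section covers the two remaining stability statements of \cite{yan}, namely those for its Algorithm 2 and in its Theorem 4.

For an integer $p\geq1$, let $\tilde S\triangleq I_p\otimes S$. Suppose that $H\in\mathbb R^{n\times pn}$ and $T_i\in\mathbb R^{pn}$ satisfy
\begin{equation}\label{eq:real}
H\tilde S^kT_i=F_iS^kb\qquad\text{for all }i\text{ and all }k\ge0.
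\end{equation}
Two such choices appear in \cite{yan}:
\begin{enumerate}
\item In Algorithm 1, $p=m$, $H=[F_1,\dots,F_m]$, and $T_i$ is the $i$th column of $I_m\otimes b$.
\item In Algorithm 2, $S$ and $\Lambda$ have no common eigenvalue. Then $(S,\beta^T)$ is observable, since an eigenvector of $S$ annihilated by $\beta^T$ would be an eigenvector of $\Lambda$ with the same eigenvalue. So the $j$th row of $F_i$ equals $\beta^T\psi_{ij}(S)$ for some polynomial $\psi_{ij}$. One takes $p=n$, $H=I_n\otimes\beta^T$ and $T_i=\col(\psi_{i1}(S)b,\dots,\psi_{in}(S)b)$. Equation \eqref{eq:real} holds because polynomials in $S$ commute.
\end{enumerate}
With zero initial states and with $z_i$ from \eqref{eq:local}, consider
\begin{equation}\label{eq:general}
\begin{aligned}
\eta_i(k+1)&=\tilde S\eta_i(k)+(I_p\otimes b)\sum_{j=1}^ma_{ij}\gamma_{ij}(k)\tilde\Gamma\big(\omega_j(k)-\omega_i(k)\big)+T_iz_i(k+1),\\
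\omega_i(k+1)&=\mathcal A\omega_i(k)+\mathcal B\eta_i(k+1),\qquad \breve x_i(k)=mH\eta_i(k).
\end{aligned}
\end{equation}
Here $\mathcal A,\mathcal B,\tilde\Gamma$ are constant matrices and the link gains $\gamma_{ij}(k)\in[0,1]$ are random.

Let $\eta\triangleq\col(\eta_1,\dots,\eta_m)$. For given link gains, let $\Phi(k,t)$ be the matrix that maps $\eta(t)$ to $\eta(k)$ when the inputs $z_i$ are removed and $\omega_i(t)=\mathcal B\eta_i(t)$. Its disagreement part is $\Pi(k,t)\triangleq[(I-\phi_1\phi_1^T)\otimes I]\Phi(k,t)$. The protocol achieves \emph{strong synchronization} if there are $c>0$ and $\rho\in(0,1)$ such that, for all $k\ge t$,
\begin{equation}\label{eq:strong}
(\one_m^T\otimes I)\Phi(k,t)=\one_m^T\otimes\tilde S^{k-t},\qquad \mathbb E\|\Pi(k,t)\|^2\le c\rho^{k-t}.
\end{equation}
These are the consistency and exponential stability conditions of \cite{yan}. The second is displayed there for $t=0$ and applied in the proof to every starting time $t$; we make this uniformity explicit.

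\begin{theorem}\label{thm:general}
In the setting of Section~\ref{sec:problem}, suppose that \eqref{eq:real} and \eqref{eq:strong} hold. Then the estimates in \eqref{eq:general} average to $\hat x(k)$ for every $k$, and $\sup_k\mathbb E\|\breve e(k)\|^2<\infty$. The link gains may depend on $x(0)$, $w$ and $v$.
\end{theorem}
\begin{proof}
On each sample path, superposition gives $\eta(k)=\sum_{t=1}^k\Phi(k,t)\tilde Tz(t)$, where $\tilde T\triangleq\diag(T_1,\dots,T_m)$ and $z\triangleq\col(z_1,\dots,z_m)$. By \eqref{eq:strong}, \eqref{eq:real} and Lemma~\ref{lem:local},
\[
\frac1m\sum_i\breve x_i(k)=\sum_i\sum_{t=1}^kH\tilde S^{k-t}T_iz_i(t)=\sum_iF_i\xi_i(k)=\hat x(k).
\]
Subtracting this average, we get
\begin{equation}\label{eq:sum}
\breve e(k)=\one_m\otimes\hat e(k)+m(I_m\otimes H)\sum_{t=1}^k\Pi(k,t)\tilde Tz(t).
\end{equation}
By \eqref{eq:local} and \eqref{eq:det}, $\bm z=\big(1-d\beta^T(I-d\Lambda)^{-1}b\big)\bm y=\chi_\Lambda^{-1}(\chi_SY)\bm\nu$, and both factors are stable. Thus $z(t)$ is a zero-mean Gaussian vector with bounded covariance, so each of its moments is bounded in $t$.

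Since the link gains are bounded, $\|\Pi(k,t)\|\le c_1\alpha^{k-t}$ for deterministic constants $c_1$ and $\alpha\geq1$. Choose $\varepsilon>0$ with $\alpha^\varepsilon\rho<1$. Then $\mathbb E\|\Pi(k,t)\|^{2+\varepsilon}\le cc_1^\varepsilon(\alpha^\varepsilon\rho)^{k-t}$. By H\"older's inequality with exponents $2+\varepsilon$ and $2+4/\varepsilon$, the $L^2$ norm of $\Pi(k,t)\tilde Tz(t)$ is at most a constant times $(\alpha^\varepsilon\rho)^{(k-t)/(2+\varepsilon)}$. The triangle inequality in $L^2$ now bounds \eqref{eq:sum} uniformly in $k$.
\end{proof}

\begin{remark}
Algorithm 2 of \cite{yan} is the second choice above with $\mathcal A=0$, $\mathcal B=I$, $\tilde\Gamma=I_p\otimes\Gamma$ and $\gamma_{ij}\equiv1$. In that case $\Phi(k,t)=\sum_l\phi_l\phi_l^T\otimes I_p\otimes S_l^{k-t}$. Hence \eqref{eq:strong} holds under the hypotheses of Lemma~\ref{lem:gain}, and Theorem~\ref{thm:general} applies.
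\end{remark}

\section{Numerical Example}\label{sec:example}
The following example can be checked by hand. Two sensors joined by an edge of weight $1$ track a random walk, and the second sensor sees only noise:
\[
A=1,\qquad C=\begin{bmatrix}1&0\end{bmatrix}^T,\qquad Q=1,\qquad R=2I_2 .
\]
Then $P=1$, $P^-=2$, $K=[\tfrac12,\ 0]$, $A_K=\tfrac12$ and $\mu_2=2$. With $b=1$ we have $S=1$, $\Gamma=\tfrac12$ and $S_2=0$, so
\[
G=\begin{bmatrix}1\\-1\end{bmatrix}\begin{bmatrix}\dfrac1{2-d}&\dfrac{1-d}{2-d}&0\end{bmatrix}.
\]
For each of the two fractions, the squares of the Taylor coefficients sum to $\tfrac13$. Theorem~\ref{thm:main} gives
\[
\bar W=\Big(\frac13+\frac23\Big)\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad \breve W=2I_2 .
\]
On the other hand, \eqref{eq:eta} gives directly $\eta_{2,1}(k+1)=\tfrac12(\eta_{1,1}(k)+\eta_{2,1}(k))=\tfrac12\xi_1(k)$, so that $\breve x_2(k+1)=\hat x(k)$. The second sensor thus holds the one-step Kalman prediction, whose steady-state error variance is indeed $P^-=2$.

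\section{Conclusion}\label{sec:conclusion}
The distributed estimator of \cite{yan} is the consensus filter $(I+gL)^{-1}$ in series with the steady-state Kalman filter. Once this is written as equation \eqref{eq:key}, the average of the estimates follows at once, and so do the boundedness and the limit of the error covariance under the Mahler measure condition. Because the equation involves only measurements and estimates, the same analysis serves an implementation with messages of size $\rank K$.

\appendix[Solvability of the Riccati Inequality in Lemma~\ref{lem:gain}]
We solve \eqref{eq:ric} for a controllable pair $(S,b)$ and $0\le\zeta<1/\mathcal M(S)$. The fact is known, and the use of a Lyapunov equation and a determinant is standard in this context; see \cite{fu,schenato,you}.

It suffices to find $X>0$ such that
\begin{equation}\label{eq:dual}
SXS^T<X+bb^T,\qquad \zeta^2(1+\sigma)<1,\qquad\text{where }\sigma\triangleq b^TX^{-1}b .
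\end{equation}
Indeed, the first inequality says that $(X+bb^T)^{-1/2}SX^{1/2}$ has spectral norm less than $1$, which is equivalent to $S^T(X+bb^T)^{-1}S<X^{-1}$. With $\mathcal P\triangleq X^{-1}$, we have $(X+bb^T)^{-1}=\mathcal P-\mathcal Pbb^T\mathcal P/(1+\sigma)$. The second inequality gives $1/(1+\sigma)<(1-\zeta^2)/\sigma$, and \eqref{eq:ric} follows.

Conditions \eqref{eq:dual} are invariant under a change of basis. We may thus take $S=\diag(S_u,S_s)$ and $b=\col(b_u,b_s)$, where $S_s$ is Schur and $S_u$, of order $n_u$, has only unstable eigenvalues. An empty block is omitted. For $\tau\in(0,1)$, put
\[
X_u\triangleq\sum_{k\ge1}\tau^{k-1}S_u^{-k}b_ub_u^T(S_u^{-k})^T,\qquad X_s\triangleq\sum_{k\ge0}S_s^k(S_s^k)^T .
\]
Both series converge and are positive definite, the first by controllability. They satisfy
\[
S_uX_uS_u^T=\tau X_u+b_ub_u^T,\qquad S_sX_sS_s^T=X_s-I .
\]
Taking determinants in the first equation gives $\mathcal M(S)^2=\tau^{n_u}(1+\sigma_u/\tau)$, where $\sigma_u\triangleq b_u^TX_u^{-1}b_u$. Hence $1+\sigma_u\to\mathcal M(S)^2$ as $\tau\to1$, and we can fix $\tau$ with $\zeta^2(1+\sigma_u)<1$. For $X\triangleq\diag(X_u,NX_s)$ with $N>0$,
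\[
X+bb^T-SXS^T=\begin{bmatrix}(1-\tau)X_u&b_ub_s^T\\ b_sb_u^T&NI+b_sb_s^T\end{bmatrix},\qquad \sigma=\sigma_u+\frac{b_s^TX_s^{-1}b_s}{N}.
\]
Both conditions in \eqref{eq:dual} therefore hold once $N$ is large enough. \hfill$\square$

\end{document}
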